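# Lacunary Sums of Squares Relaxations in Fixed Dimension: Universal Supports over a Box and Geometric Convergence for Cubic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.**
The size of an SOS (sums of squares) relaxation of a POP (polynomial optimization problem) is determined by the number of monomials in its supports. We ask how few monomials suffice for accuracy $\varepsilon$ when the number $n$ of variables is fixed. Explicit supports with $O(q^{4n})$ monomials, of degree exponential in $q$, are introduced. For every objective of degree at most three over a box, or over a polytope written as a box with linear equations, the error decreases geometrically in $q$. No nondegeneracy is assumed. Thus an SDP (semidefinite program) of size polylogarithmic in $1/\varepsilon$ suffices, whereas Lasserre's relaxation needs size of order $\varepsilon^{-n/4}$ in the worst case for $n\ge2$. The same supports are universal for box constraint POPs of any fixed degree. A bound certified with any $k$ monomials, or in any degree with Gram matrices of trace at most $2^k$, is recovered within $2^{-k}$ at $q=O(k^2)$. This extends to further constraints whose multipliers are at most $2^k$ on the box. For $n\ge4$, polylogarithmic size fails in degree four: a fixed quartic requires $\varepsilon^{-\Omega(n)}$ monomials, however they are chosen.

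**Key words.**
Polynomial Optimization Problem, Sparsity, Sums of Squares Relaxation, Lacunary Polynomial, Convergence Rate, Quadratic Program, Copositive Cone

## 1 Introduction

The SOS relaxations of Lasserre [14] and Parrilo [20] bound the optimal value of a POP by solving SDPs. They are usually ordered by degree, so that the relaxation of order $d$ uses all monomials of degree at most $d$.

Kim, Kojima and Waki [12] formulated SOS relaxations for general supports and stressed that the supports, rather than the degree, decide the size of the SDP. They also cautioned that sparse supports might need a higher degree for the same accuracy, which could cancel the saving. Later methods, such as correlative sparsity [21] and term sparsity [22], select and group monomials of low degree. The question of what the best choice of supports can achieve, with no restriction on degree, is the subject of this paper.

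The corresponding question for degree has recently been settled. After work of Baldi and Slot [3] and many others, Blomenhofer et al. [5] announced, with formal verification, that the worst-case error of order $d$ over a box is $\Theta(d^{-4})$. Faster convergence is known under nondegeneracy conditions at the minimizers [2, 19], but it is not uniform in the objective.

We show that the optimal degree bound can be exponentially far from the optimal size. We construct one sequence of lacunary supports, independent of the POP, and prove three results for fixed $n$.

- For quadratic and cubic objectives over a box with linear equations, the relaxations converge geometrically and uniformly in the objective (Theorem 3.1). Hence the copositive cone, which has no exact semidefinite representation for $n\ge5$ [6], has approximations of size polylogarithmic in $1/\varepsilon$ (Corollary 4.1). This is a counterpart of the polyhedral approximation of the second order cone by Ben-Tal and Nemirovski [4].
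- For box constraint POPs, these supports do as well as any others, up to a polynomial in the size and in $\log(1/\varepsilon)$. They also reproduce every certificate whose Gram matrices have moderate trace, whatever its degree. Both statements extend to general constraints with bounded multipliers (Theorem 3.2).
- Logarithmic size is necessary for a quadratic when $n\ge2$, and size $\varepsilon^{-\Omega(n)}$ is necessary for a quartic when $n\ge4$. These bounds hold even if the supports are chosen with full knowledge of the objective and of $\varepsilon$ (Theorem 6.1).

The construction starts from the penalty multipliers of [12], which are high powers of $x_i$ and of $1-f_j/\gamma$. A power $x_i^p$ costs one monomial, yet it detects distances of order $1/p$ from the boundary of the box. Geometrically growing exponents therefore imitate a subdivision that is refined geometrically toward the boundary. Such grading is classical in approximation theory, notably in Newman's work [18]. Our task is to carry it out inside the SOS cone, and to show that cubics have exact representations of degree three on every cell.

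Section 2 fixes the setting. Section 3 states the main theorems and derives them from a gluing lemma. Section 4 discusses the resulting SDPs, and Section 5 proves the lemma. Section 6 gives the lower bounds, and Section 7 concludes.

We write $\|f\|_1$ for the sum of the absolute values of the coefficients of $f$. For $\mathcal A\subset\mathbb Z_+^n$, let $\Sigma(\mathcal A)$ be the cone of sums $\sum_\nu h_\nu^2$ of squares of polynomials supported in $\mathcal A$. The *trace* of such a sum is the trace of its Gram matrix in the monomial basis, that is, the sum of the squared coefficients of all the $h_\nu$. The letter $K$ denotes large positive integers that may change between statements. These and all implied constants may depend on $n$ and on the parameters $m,r,\theta$ below, but never on $k,q,\varepsilon$.

## 2 Polynomial optimization problems and supports

Let $C=[-1,1]^n$. We consider the POP

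$$\text{minimize } f_0(x)\quad\text{subject to } f_j(x)\ge0\ (j=1,\dots,m)\ \text{ and } x\in C. \tag{1}$$

We assume that it is feasible, with optimal value $\zeta^*$. All $f_j$ $(j=0,\dots,m)$ have degree at most $r$ and are scaled so that $\|f_j\|_1\le1$. The case $m=0$ is the *box constraint POP*.

For a polynomial $f$ and $\varepsilon>0$, consider the finite sets $\mathcal A\subset \mathbb Z_+^n$ with

$$f-\min_C f+\varepsilon\ \in\ \Sigma(\mathcal A)+\sum_{i=1}^n(1-x_i^2)\,\Sigma(\mathcal A). \tag{2}$$

Let $N(f,\varepsilon)$ be the least cardinality of such a set, and $D(f,\varepsilon)$ the least possible maximal degree of its monomials. Variables absent from $f$ do not affect these numbers, since they can be set to zero.

By [5, Theorem 2.10], $D(f,\varepsilon)=O(\varepsilon^{-1/4})$ for every fixed $f$. By [5, Theorems 2.12 and 2.17], $D(f,\varepsilon)=\Omega(\varepsilon^{-1/4})$ both for $(1-x_1^2)(1-x_2^2)$ and for the nonnegative Choi–Lam form

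$$f_{\rm CL}=x_1^4+x_2^2x_3^2+x_3^2x_4^2+x_4^2x_2^2-4x_1x_2x_3x_4 .$$

For the former polynomial, $\Omega(\varepsilon^{-1/8})$ was proved earlier in [3, Theorem 4]. The main theorems do not use these facts.

**Example 2.1.** Let $f=(1-x_1)(1-x_2)$. The substitution $x_i\mapsto2x_i^2-1$ sends $f$ to $4(1-x_1^2)(1-x_2^2)$ and $1-x_i^2$ to $4x_i^2(1-x_i^2)$. So the degree lower bounds above apply to $f$. For $n\ge2$, Lasserre's relaxation in $n$ variables therefore needs matrices of order $\Omega(\varepsilon^{-n/4})$ already for a box constraint quadratic program.

**Example 2.2.** Suppose that the $f_j$ $(j\ge1)$ are affine and occur in pairs $\pm\ell$. The feasible region is then $\{x\in C:Ax=b\}$, which we call a *polytope in standard form*. Every polytope $\{z:\ell_i(z)\ge0\}$ takes this form in the variables $x_i=1-\ell_i(z)/\gamma$ for large $\gamma$. Monomials in these variables are products of powers of the functions used as penalties in [12].

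## 3 Sums of squares relaxations with lacunary supports

### 3.1 The relaxations

For a positive integer $q$, define

$$E_q=\{u2^l+e2^j+v:\ u,v,j,l\in\{0,1,\dots,q\},\ e\in\{-1,0,1\}\}\cap\mathbb Z_+ .$$

Then $|E_q|\le3(q+1)^4$. With $\mathbf e^i$ the $i$th unit vector, put

$$M_q=\Sigma(E_q^n)+\sum_{j=1}^mf_j\,\Sigma(E_q^n)+\sum_{i=1}^n(1-x_i^2)\,\Sigma(E_q\mathbf e^i),$$

$$\zeta^q=\sup\{\zeta: f_0-\zeta\in M_q\}. \tag{3}$$

As in the sparse relaxations of [12], the multipliers of the box constraints are univariate. Clearly $\zeta^q\le\zeta^{q+1}\le\zeta^*$.

### 3.2 Main theorems

**Theorem 3.1.** *Let the feasible region of (1) be $C$ or a polytope in standard form. There is a constant $K$, depending only on $n$ and the constraints, such that for every $f_0$ of degree at most three with $\|f_0\|_1\le1$,*

$$0\le\zeta^*-\zeta^q\le2^{-q/K}\qquad(q\ge K).$$

For $I\subset\{1,\dots,n\}$, let $g_I=\prod_{i\in I}(1-x_i^2)$.

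**Theorem 3.2.** *There is a constant $K=K(n,m,r)$ with the following property. Let $k$ be a positive integer and $\zeta\ge-2$. Suppose that*

$$f_0-\zeta=\sum_{j=1}^m\varphi_jf_j+\sum_I\psi_Ig_I, \tag{4}$$

*where the $\varphi_j,\psi_I$ are sums of squares of arbitrary degree and $\varphi_j\le2^k$ on $C$. Suppose also that one of the following holds.*

*(a) Each $\varphi_j$ and $\psi_I$ has trace at most $2^k$.*

*(b) Each $\varphi_j$ and $\psi_I$ lies in $\Sigma(\mathcal A)$ for some $\mathcal A$ with $|\mathcal A|\le k$.*

*Then $f_0-\zeta+2^{-k}\in M_q$ for $q=Kk^2$, with sums of squares of trace at most $2^q$.*

For $m=0$ the condition $\varphi_j\le2^k$ is void, and (b) places no bound on the coefficients. Hence, for $0<\varepsilon<1$,

$$\zeta^*-\zeta^q\le2\varepsilon\quad\text{for some } q=O\big((N(f_0,\varepsilon)+\log(1/\varepsilon))^2\big). \tag{5}$$

The new certificate has both few monomials and small trace. So for box constraint POPs, conditions (a) and (b) imply each other, up to a polynomial change of $k$ and a loss of $2^{-k}$ in the bound.

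### 3.3 Local representations

Fix $\theta\in(0,1)$. For $c\in[-1,1]$ and a positive integer $k$, put

$$d_k(c)=1-|c|+2^{-k},\qquad J_k(c)=[c-\theta d_k(c),\,c+\theta d_k(c)].$$

For $c\in C$, let $B_k(c)=\prod_iJ_k(c_i)$. The *local coordinates* $y_i=(x_i-c_i)/(\theta d_k(c_i))$ map $B_k(c)$ onto $[-1,1]^n$. The following gluing lemma is proved in Section 5.

**Lemma 3.3.** *Let $1\le k\le q$. Suppose that for every $c\in C$ the polynomial $f$ has a representation*

$$f=\sigma_0+\sum_{j=1}^m\sigma_jf_j+\sum_{i=1}^n\big(\sigma_i^+\,(1+y_i)+\sigma_i^-\,(1-y_i)\big) \tag{6}$$

*in the local coordinates of $B_k(c)$. Here all $\sigma$'s are sums of squares that have degree at most $2q$ and are at most $2^q$ for $x\in C$. Then $f+K2^{-q}\in M_{Kq}$, with sums of squares of trace at most $2^{Kq}$, where $K=K(n,m,r,\theta)$.*

Small remainders will be absorbed by a Chebyshev expansion, an idea also used in [9].

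**Lemma 3.4.** *Let $p$ be a polynomial of degree at most $d$ with $|p|\le\eta$ on $[-1,1]^\nu$. Then*

$$p+(2d+2)^\nu\eta=\sigma_0(y)+\sum_{i=1}^\nu(1-y_i^2)\,\sigma_i(y_i),$$

*where the $\sigma$'s are sums of squares of degree at most $2\nu d$. They are at most $3(2d+2)^\nu\eta$ on $[-\frac12,\frac12]^\nu$.*

*Proof:* Expand $p$ in products $\prod_iv_i$ of Chebyshev polynomials $v_i=T_{a_i}(y_i)$. There are at most $(d+1)^\nu$ coefficients, each of absolute value at most $2^\nu\eta$. So it suffices to represent

$$1\pm\prod_iv_i=\frac1{2\nu}\sum_i(1-v_i^{2\nu})+\Big[\frac1{2\nu}\Big(\nu+\sum_iv_i^{2\nu}\Big)\pm\prod_iv_i\Big].$$

The bracket is a sum of squares, because the arithmetic-geometric mean form $\frac1{2\nu}\sum_{i=1}^{2\nu}z_i^{2\nu}-\prod_iz_i$ is one [11]. Also $1-v^{2\nu}=(1-v^2)\sum_{j<\nu}v^{2j}$ and $1-T_a(y)^2=(1-y^2)U_{a-1}(y)^2$, where $U_{a-1}$ is the Chebyshev polynomial of the second kind. The last assertion holds because all terms are nonnegative on the cube. ∎

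### 3.4 Proof of Theorem 3.1

The special property of cubics is that nonnegativity on a large cube gives an exact certificate on a small one.

**Lemma 3.5.** *There is $R=R(n)>1$ such that every polynomial $f$ of degree at most three that is nonnegative on $[-R,R]^n$ has the form*

$$f=\sum_{i=1}^n\big(\sigma_i^+\,(1+y_i)+\sigma_i^-\,(1-y_i)\big),$$

*with sums of squares $\sigma_i^\pm$ of degree at most two.*

*Proof:* In any such representation, $\sigma_i^\pm\le2f$ on $[-\frac12,\frac12]^n$. So these polynomials form a closed convex cone. By separation, it suffices to show that a linear functional $L$ on the cubics that is nonnegative on this cone is given by a positive measure on $[-R,R]^n$.

For affine $\ell$ we have $|L(y_i\ell^2)|\le L(\ell^2)$. Polarization gives

$$|L(y_i\ell\ell')|\le L(\ell^2)^{1/2}L(\ell'^2)^{1/2}. \tag{7}$$

If $L(1)=0$, then (7) with $\ell'=1$ shows that $L$ vanishes on quadratics, and (7) again gives $L=0$. So assume $L(1)=1$. Then $\mu=L(y)$ lies in $[-1,1]^n$.

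Choose orthonormal coordinates $u$ centered at $\mu$ such that $L(uu^T)=\Delta^2$, where $\Delta=\operatorname{diag}(s_1,\dots,s_n)$ and $s_1\ge\dots\ge s_n\ge0$. Inequality (7) holds with $u_i$ in place of $y_i$ if its right side is multiplied by $\rho=2\sqrt n$. Therefore

$$s_i\le\rho,\qquad|L(u_iu_ju_k)|\le\rho s_js_k\quad(i\le j\le k).$$

For each triple $i\le j\le k$, fix a finitely supported positive measure $\nu_{ijk}$ on the subspace $u_1=\dots=u_{i-1}=0$ whose moments of degrees one and three all vanish, except that $\int u_iu_ju_k\,d\nu_{ijk}=1$. It exists because the vectors of values of these odd monomials form a symmetric spanning set, whose conic hull is the whole space. These measures depend only on $n$.

Let $\Lambda\ge1$. For each triple with $L(u_iu_ju_k)\ne0$, push $\nu_{ijk}$ forward by $u\mapsto\pm(\Lambda/s_i)\Delta u$, using the sign of $L(u_iu_ju_k)$. Then multiply it by

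$$\frac{|L(u_iu_ju_k)|\,s_i^2}{\Lambda^3s_js_k}\le\frac{\rho s_i^2}{\Lambda^3}.$$

The resulting measure gives $u_iu_ju_k$ the moment $L(u_iu_ju_k)$, and its other moments of degrees one and three vanish. Its mass is $O(\Lambda^{-3})$, and its second moment matrix is $\preceq O(\Lambda^{-1})\Delta^2$. Its support lies in a ball of radius $O(\Lambda)$, because $s_l\le s_i$ for $l\ge i$.

Choose $\Lambda=\Lambda(n)$ so that the sum of these measures has mass at most $\frac12$ and second moment matrix $\preceq\Delta^2$. There remain a mass $m_0\ge\frac12$ and a second moment matrix $\Gamma$ with $0\preceq\Gamma\preceq\rho^2I$. Supply them by equal masses at the $2n$ points $\pm\sqrt{n/m_0}\,\Gamma^{1/2}\mathbf e^l$, which leaves the odd moments unchanged. The total measure represents $L$, and its support is bounded in terms of $n$. ∎

*Proof of Theorem 3.1:* First let $m=0$. Put $\theta=1/R$ and let $k\ge1$. For a suitable $K$, the cubic $f=f_0-\zeta^*+K2^{-k}$ is nonnegative on $(1+2^{-k})C$. This set contains the $R$-fold dilation of each $B_k(c)$ about its center. So Lemma 3.5 gives (6), with quadratic $\sigma_i^\pm$ that are $O(1)$ for $y\in[-\frac12,\frac12]^n$. Since $y=O(2^k)$ on $C$, they are $O(4^k)$ on $C$. Lemma 3.3 with $q=2k+O(1)$ yields

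$$f_0-\zeta^*+O(2^{-k})\in M_{O(k)}. \tag{8}$$

Now let the feasible region be $\{x\in C:Ax=b\}$, and allow constants to depend on it. By Hoffman's error bound, the distance from $x\in C$ to this region is $O(\|Ax-b\|)$. Hence $f_0\ge\zeta^*-K\|Ax-b\|$ on $C$, and

$$\tilde f=f_0+K^22^k\|Ax-b\|^2\ge\zeta^*-2^{-k}\quad\text{on }C.$$

The cubic $\tilde f$ has norm $O(2^k)$. Applying the box case to its normalization, with $2k$ in place of $k$, gives $\tilde f-\zeta^*+O(2^{-k})\in M_{O(k)}$. For each constraint pair $\pm\ell$,

$$-4\ell^2=(1-\ell)^2\ell+(1+\ell)^2(-\ell)\in M_1 .$$

So the penalty can be removed, and (8) holds again. Taking $k$ proportional to $q$ proves the theorem. ∎

### 3.5 Proof of Theorem 3.2

We use a bound on polynomials with few terms that does not depend on their degree. Estimates of this kind are classical for Müntz polynomials [7]; we include a proof.

**Lemma 3.6.** *Let $\theta_0=e^{-11}$. Let $h$ be a univariate complex polynomial with at most $N$ terms and $|h|\le1$ on $[-1,1]$. If $c\in(-1,1)$ and $|z-c|\le\theta_0(1-|c|)$, then $|h(z)|=O(3^N/(1-|c|))$, with an absolute constant.*

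*Proof:* By symmetry assume $c\ge0$. Write $g(s)=e^{-s}h(e^{-s})=\sum_\nu\gamma_\nu e^{-\lambda_\nu s}$, where $\lambda_\nu\ge1$. Since $|g(s)|\le e^{-s}$ for $s\ge0$, its Laplace transform $G(w)=\sum_\nu\gamma_\nu/(w+\lambda_\nu)$ has modulus at most 1 on the imaginary axis.

The function $G(w)\prod_\nu\frac{w+\lambda_\nu}{w-\lambda_\nu}$ is holomorphic in the left half plane and vanishes at infinity, so its modulus is at most 1 there. On the rays $\arg w=\pm3\pi/4$ we have $|w-\lambda_\nu|\le3|w+\lambda_\nu|$, and hence $|G|\le3^N$. For $|\arg s|\le\pi/8$, the residue theorem expresses $g(s)$ as the integral of $G(w)e^{ws}/(2\pi i)$ along these rays. On them $|e^{ws}|\le e^{-|w||s|\cos(3\pi/8)}$. It follows that $|g(s)|\le3^N/|s|$.

The sector contains the points $s=8+i\phi$ with $|\phi|\le\pi$. By the maximum principle, $|h|\le e^83^N$ on the disc $|z|\le e^{-8}$. This settles the case $c\le e^{-9}$.

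If $c>e^{-9}$, then $|z|\ge c/2$ and $|\log(z/c)|\le(1-c)/3\le\frac13\log(1/c)$. So $s=-\log z$ lies in the sector and $|s|\ge\frac23(1-c)$. The bound follows. ∎

**Lemma 3.7.** *Let $\theta=\theta_0/2$, and assume the hypotheses of Theorem 3.2. For every $c\in C$, in the local coordinates of $B_{3k}(c)$,*

$$f_0-\zeta+Kk^n4^{-k}=\sigma_0+\sum_j\sigma_jf_j+\sum_i(1-y_i^2)\sigma_i',$$

*where the sums of squares have degree $O(k)$ and are at most $2^{O(k)}$ for $y\in[-\frac12,\frac12]^n$.*

*Proof:* Write $\varphi_j=h_j^Th_j$ and $\psi_I=h_I^Th_I$ with vectors of polynomials. Let $h_0$ be the concatenation of the vectors $\sqrt{g_I}\,h_I$. It is holomorphic on the open unit polydisc, and (4) reads

$$f_0-\zeta=h_0^Th_0+\sum_{j=1}^mf_j\,h_j^Th_j. \tag{9}$$

We claim that for $c'\in(-1,1)^n$ and $|z_i-c_i'|\le\theta_0(1-|c_i'|)$,

$$\|h_j(z)\|\le2^{O(k)}\prod_i(1-|c_i'|)^{-2}\qquad(j=0,\dots,m). \tag{10}$$

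In case (a), the Cauchy–Schwarz inequality bounds $\|h_j(z)\|^2$ $(j\ge1)$ and $\|h_I(z)\|^2$ by $2^k\prod_i(1-|z_i|^2)^{-1}$, which gives (10).

In case (b), identity (4) gives $g_I\psi_I\le3+m2^k$ on $C$. So the vectors $h_j$ $(j\ge1)$ and $g_Ih_I$ are bounded by $2^{O(k)}$ on $C$. They involve at most $2k$ distinct exponents in each variable. Apply Lemma 3.6, one variable at a time, to their inner products with complex unit vectors. Dividing $g_Ih_I$ by $\sqrt{g_I}$ and using $|1-z_i^2|\ge1-|z_i|$ gives (10).

Put $\lambda=1/(1+8^{-k})$. Then $\lambda d_{3k}(c_i)=1-|\lambda c_i|\ge8^{-k}/2$, and $\lambda B_{3k}(c)\subset C$. By (10) with $c'=\lambda c$, the functions $h_j(\lambda x)$ are bounded by $2^{O(k)}$ on the complex polydisc $|y_i|\le2$. Their Taylor series at $y=0$ thus converge geometrically on $B_{3k}(c)$. So there are real Taylor polynomials $\tilde h_j$ of degree $O(k)$ with

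$$\big|\,\|\tilde h_j(x)\|^2-\|h_j(\lambda x)\|^2\big|\le4^{-k}\quad\text{on }B_{3k}(c).$$

On this box, $f_j(x)-f_j(\lambda x)=O(8^{-k})$ and $\varphi_j(\lambda x)\le2^k$. Comparing with (9) at $\lambda x$, we find that the polynomial

$$f_0-\zeta-\tilde h_0^T\tilde h_0-\sum_jf_j\tilde h_j^T\tilde h_j$$

is $O(4^{-k})$ on $B_{3k}(c)$. It has degree $O(k)$, and Lemma 3.4 completes the proof. ∎

*Proof of Theorem 3.2:* The identity $2(1-y^2)=(1-y)^2(1+y)+(1+y)^2(1-y)$ puts the representation of Lemma 3.7 in the form (6). Its sums of squares have degree $O(k)$ and coefficients of size $2^{O(k)}$ in $y$. Since $|y_i|\le2^{O(k)}$ on $C$, they are at most $2^{O(k^2)}$ on $C$. Lemma 3.3 gives

$$f_0-\zeta+O(k^n4^{-k})\in M_{O(k^2)},$$

with traces $2^{O(k^2)}$. The error is at most $2^{-k}$ once $k$ exceeds a constant. Smaller $k$ are covered because the hypotheses persist when $k$ increases. ∎

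## 4 The resulting semidefinite programs

### 4.1 Size and comparison to Lasserre's relaxation

Introducing Gram matrices and comparing coefficients, as in [12, Section 4.3], turns (3) into an SDP. It has $m+1$ matrix variables of order $O(q^{4n})$, $n$ matrix variables of order $O(q^4)$, and $O(q^{8n})$ equations. The large exponents only label rows and columns. The numerical data come from the coefficients of the $f_j$ and the numbers $\pm1$.

In the setting of Theorem 3.1, accuracy $\varepsilon$ thus needs matrices of order $O(\log^{4n}(1/\varepsilon))$, against $\Omega(\varepsilon^{-n/4})$ in Example 2.1. That example also shows that the ordering by degree has no property like (5): its required order is exponential in a power of $N(f,\varepsilon)+\log(1/\varepsilon)$.

### 4.2 The copositive cone

A symmetric matrix $Y$ is copositive if $z^TYz\ge0$ for all $z\ge0$.

**Corollary 4.1.** *For fixed $n$ and $0<\varepsilon<\frac12$, there is a convex cone $\mathcal K$ of $n\times n$ copositive matrices with a semidefinite representation of order $O(\log^{4n}(1/\varepsilon))$ such that $Y+\varepsilon\mathbf 1\mathbf 1^T\in\mathcal K$ for every copositive $Y$ with entries in $[-1,1]$.*

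*Proof:* Put $z=(x+\mathbf 1)/2$ and $m=0$. Let $\mathcal K$ consist of those $Y$ for which

$$z^TYz+\ell(z)(1-\mathbf 1^Tz)\in M_q$$

for some affine $\ell$. Such a form is nonnegative on the standard simplex, so $Y$ is copositive.

If $Y$ is copositive with entries in $[-1,1]$, the proof of Theorem 3.1 gives $z^TYz+\varepsilon+\Lambda(1-\mathbf 1^Tz)^2\in M_q$ for some $\Lambda$, with $q=O(\log(1/\varepsilon))$ independent of $Y$. Finally, $\varepsilon-\varepsilon(\mathbf 1^Tz)^2$ is an affine multiple of $1-\mathbf 1^Tz$. ∎

## 5 Proof of Lemma 3.3

Put $\eta=16^{-q}$ and $\kappa=\theta/48$. In steps (a)–(d), $x$ is a single variable.

**(a) Two trinomials.** For $P=2^h$, define

$$\Phi_P(y)=y^P-Py+P-1,\qquad\Psi_P(y)=y^P\Phi_P(1/y)=1-Py^{P-1}+(P-1)y^P .$$

Since $\Phi_1=0$ and $\Phi_{2P}=2\Phi_P+(1-y^P)^2$,

$$\Phi_P(y)=\sum_{j<h}2^{h-1-j}(1-y^{2^j})^2,\qquad\Psi_P(y)=\sum_{j<h}2^{h-1-j}(y^{P/2}-y^{P/2-2^j})^2. \tag{11}$$

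For $p=2^l$ we also have

$$1-x^{2p}=\Psi_p(x^2)+p\,(x^{p-1})^2(1-x^2). \tag{12}$$

**(b) Admissible polynomials.** Let $0\le l\le q+O(1)$. Let $w(x,t)$ be a polynomial of degree $O(q)$ that is $O(1)$ on $[-1,1]^2$. Call it *admissible at level $l$* if there is a polynomial $s(x,t)$ of degree $O(q)$ with

$$|w-s|=O(q^2\eta)\ \text{ on }[-1,1]^2,\qquad s(x,x^{2^l})\in\Sigma(E_{O(q)}).$$

The estimate is required with $x$ and $t$ as independent variables.

Call a univariate polynomial $h$ of degree $O(q)$ *almost nonnegative* if $-O(q^2\eta)\le h\le O(1)$ on $[-2,2]$. By the extremal property of Chebyshev polynomials, $h(y)=O(|y|^{\deg h})$ for $|y|\ge2$. Hence, for a suitable $d=O(q)$,

$$h(y)+Kq^2\eta\,(1+y^{2d})$$

is nonnegative on $\mathbb R$, and so is a sum of squares. This is the high-degree penalty of [12, 15]. It changes $h$ by $O(q^2\eta)$ on $[-1,1]$.

Consequently $h_1(x)h_2(t)U(x,t)$ is admissible whenever $h_1,h_2$ are almost nonnegative and $U$ has the following properties: it has bounded degree, it is $O(1)$ on $[-1,1]^2$, and $U(x,x^{2^l})$ is a sum of squares with exponents $u2^l+e2^j+v$, where $u,v\in\{0,1\}$, $|e|\le1$ and $j\le l$. Sums of boundedly many admissible polynomials of one level are admissible.

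**(c) A partition of unity.** Let

$$H(y)=\int_{-20}^y(400-u^2)^d\,du\Big/\int_{-20}^{20}(400-u^2)^d\,du .$$

It increases from 0 to 1 on $[-20,20]$, and $H(y)+H(-y)=1$. Choose $d=O(q)$ so that $H(-\kappa)\le\eta$.

Let $Z$ be $[-2,2]$ or $[0,4]$. A polynomial $\chi$ of degree $O(q)$ is a *bump on $[\alpha,\beta]$ in $Z$* if $-O(\eta)\le\chi\le1$ on $Z$ and $\chi=O(\eta)$ on $Z\setminus[\alpha,\beta]$.

A bump on a subinterval of $[-1,1]$ is a sum of $O(1)$ bumps on subintervals of it of length at most $3\kappa$. To see this, take points $-1=\gamma_1<\dots<\gamma_\nu=1$ at distances at most $\kappa$. Multiply the bump by the polynomials

$$1-H(y-\gamma_1),\qquad H(y-\gamma_i)-H(y-\gamma_{i+1}),\qquad H(y-\gamma_\nu),$$

which are nonnegative on $Z$ and sum to 1.

Define

$$S(y)=H(y-\tfrac12),\qquad V(z)=S(z)-S(z^2),\qquad W(x)=1-(S(x)+S(-x))S(x^2).$$

By the monotonicity of $H$:

- $W$ is a bump on $[-\frac34,\frac34]$ in $[-2,2]$;
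- $V$ is a bump on $[\frac14,\frac34]$ in $[0,4]$;
- $S$ is a bump on $[\frac14,4]$ in $[0,4]$.

Choose $L=k+O(1)$ with $2^{L+1}\ge3\cdot2^k/\theta$, and write $z_l=x^{2^{l+1}}$. Since $z_{l+1}=z_l^2$, telescoping gives

$$1=W(x)+(S(x)+S(-x))\Big(\sum_{l=0}^{L-1}V(z_l)+S(z_L)\Big). \tag{13}$$

Split $W$ and $V$ into short bumps. Then (13) writes 1 as a sum of $O(q)$ pieces $w(x,x^{2^l})$. A *central* piece is a short bump of $W$, at level 0. Every other piece has the form $w(x,t)=S(\pm x)\chi(t^2)$, where $\chi$ is a short bump of $V$ if $l<L$, and $\chi=S$ if $l=L$.

**(d) Localization.** We claim that each piece has a point $c\in[-1,1]$ and an interval $[a,b]\subset J_k(c)$ such that

$$w,\quad(x-a)w,\quad(b-x)w\quad\text{are admissible at its level.} \tag{14}$$

For a central piece, let $[a,b]$ be its interval and $c=b$. Then $b-a\le3\kappa\le\theta/4\le\theta d_k(c)$, and the three polynomials are almost nonnegative.

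By symmetry it remains to treat $w=S(x)\chi(z)$, where $z=t^2$ and $\chi$ is a bump on $[\alpha,\beta]$. Put $P=2^{l+1}$, $a=\alpha^{1/P}$ and $b=\beta^{1/P}$. If $l<L$, take $c=b$. Then

$$b-a\le\frac{\log(\beta/\alpha)}P\le\frac{12\kappa}P\le\frac{\theta(1-\beta)}P\le\theta(1-b).$$

If $l=L$, take $c=1$. Then $[a,b]\subset[1-3/P,1+3/P]\subset J_k(1)$.

The piece $w$ is admissible by (b). Define $U$ and $U'$ by

$$b-x=U+\frac bP\Big(1-\frac z\beta\Big),\qquad xz(x-a)=U'+\frac{x^2}P(z-\alpha).$$

Both are $O(1)$ on $[-1,1]^2$. Upon substituting $z=x^P$, they become

$$U=\frac bP\,\Phi_P(x/b),\qquad U'=\frac\alpha P\,x^2\,\Psi_P(x/a).$$

By (11), they meet the conditions in (b). Since $\chi(z)(1-z/\beta)$ is almost nonnegative as a polynomial in $t$, the polynomial $(b-x)w$ is admissible.

For the last polynomial, put $\tilde S=(S(x)-S(0))/x$ and $\tilde\chi=(\chi(z)-\chi(0))/z$. We have $S=O(\eta)$ on $[-\frac14,\frac14]$ and $\chi=O(\eta)$ on $[0,\frac14]$. By Markov's inequality for derivatives, $\tilde S$ and $\tilde\chi$ are $O(q^2\eta)$ on these intervals. On the rest of $[-2,2]$ and $[0,4]$, they differ from $S/x$ and $\chi/z$ by $O(\eta)$. Thus $\tilde S$ and $x^2\tilde S$ are almost nonnegative in $x$, and $\tilde\chi$ and $(z-\alpha)\tilde\chi$ are almost nonnegative in $t$. On $[-1,1]^2$,

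$$(x-a)w=\tilde S\tilde\chi\,xz(x-a)+O(\eta)=\tilde S\tilde\chi\,U'+\frac1P\,x^2\tilde S\,(z-\alpha)\tilde\chi+O(\eta).$$

This proves (14).

**(e) Gluing.** Multiply the identities (13) for $x_1,\dots,x_n$. This writes $f$ as a sum of $O(q^n)$ terms $f\prod_iw_i(x_i,t_i)$, where $t_i=x_i^{2^{l_i}}$. In each term, insert the representation (6) for the point $c$ supplied by (d).

Since $[a_i,b_i]\subset J_k(c_i)$, each $1\pm y_i$ is a combination of $1$, $x_i-a_i$ and $b_i-x_i$ with nonnegative coefficients of size $O(2^q)$. So $f$ is a sum of $O(q^n)$ expressions

$$\sigma(x)\,g(x)\prod_iw_i'(x_i,t_i).$$

Here $g\in\{1,f_1,\dots,f_m\}$, each $w_i'$ is admissible, and $\sigma$ is a sum of squares of degree at most $2q$ that is $O(4^q)$ on $C$.

Replace each $w_i'$ by its approximation $s_i$ from (b). After the substitution for $t$, the product $\sigma\prod_is_i$ lies in $\Sigma(E_{O(q)}^n)$, because $E_{q'}+\{0,\dots,q\}\subset E_{q'+q}$. Hence $\sigma g\prod_is_i\in M_{O(q)}$.

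The remainder is a polynomial of degree $O(q)$ in $(x,t)$, and it is $O(q^24^{-q})$ on $[-1,1]^{2n}$. Apply Lemma 3.4 to it in these $2n$ variables. Then substitute for $t$, and rewrite each $1-t_i^2$ by (12). The multipliers of $1-x_i^2$ remain univariate, and by (11) all exponents of the squared polynomials lie in $E_{O(q)}$. So the remainder plus $O(q^{2n+2}4^{-q})$ lies in $M_{O(q)}$. Summing gives

$$f+O(q^{3n+2}4^{-q})\in M_{O(q)},$$

and the error is $O(2^{-q})$.

**(f) Traces.** Measure a decomposition $\sum_\nu h_\nu^2$ by $\sum_\nu\|h_\nu\|_1^2$. This quantity bounds the trace, is additive and submultiplicative, and does not increase under monomial substitutions. It is $2^{O(q)}$ for the scaled instances of (11) used above. It is also $2^{O(q)}$ for any sum of squares of degree $O(q)$ in at most $2n$ variables that is bounded by $2^{O(q)}$ when all variables lie in $[-\frac12,\frac12]$, as an expansion in Legendre polynomials shows. Our certificate consists of $O(q^n)$ products of boundedly many such factors. The trace bound follows. ∎

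## 6 Lower bounds for arbitrary supports

**Theorem 6.1.** *The following hold as $\varepsilon\to0$.*

*(a) For $n\ge2$ and $f=(1-x_1)(1-x_2)$, we have $N(f,\varepsilon)=\Omega(\log(1/\varepsilon))$.*

*(b) For $n\ge4$, we have $N(f_{\rm CL},\varepsilon)=\Omega(\varepsilon^{-1/4})$.*

*(c) For $n\ge35$, there is a quartic $f$ with $O(n^2)$ terms and $N(f,\varepsilon)=\Omega(\varepsilon^{-(n-34)/32})$.*

*Proof of (a):* Let $\mathcal A$ satisfy (2), and let $d_1<d_2<\cdots$ be the degrees of its monomials. Evaluation at 0 shows that $d_1=0$.

Suppose that $d_{\nu+1}>2d_\nu+2$. Delete all monomials of degree above $d_\nu$ from the squared polynomials. The remaining part of the certificate has degree at most $2d_\nu+2$, as does $f$. Every deleted term has higher degree, so the identity stays valid. Cutting at the first such gap, if there is one, gives $D(f,\varepsilon)\le2^{N(f,\varepsilon)}$. Now use Example 2.1; the bound of [3] suffices. ∎

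*Proof of (b):* Apply Lemma 3.7 to a normalization of $f_{\rm CL}$, with $c=0$ and $k=N(f_{\rm CL},\varepsilon)+\lceil\log_2(1/\varepsilon)\rceil$. The cell is a cube about the origin with side between two positive constants. By homogeneity, $D(f_{\rm CL},K\varepsilon)=O(k)$. The degree bound quoted in Section 2 gives $k=\Omega(\varepsilon^{-1/4})$. ∎

For (c), we observe that a monomial support is invariant under rescaling of the variables. One certificate therefore yields a semidefinite factorization for a whole family of objectives. We convert this factorization into a sum of squares of low degree on the Boolean cube. That strategy is due to Lee, Raghavendra and Steurer [17]; see [13] for a recent strengthening in the discrete setting.

*Proof of (c):* Let $s$ be the largest odd integer with $2s+1\le n$. Use variables $u_i,v_i$ $(i\le s)$ and $t$, and put $z_i=v_i-u_i-\frac14$. Define

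$$f=t^2\Big(\sum_iz_i\Big)^2-\frac{t^4}2+8s^2\sum_i(z_i^2-t^2)^2 .$$

If $t=1$ and $(\sum z_i)^2<\frac12$, then $\big||z_i|-1\big|\ge1/(4s)$ for some $i$, because $s$ is odd. The last term is then at least $\frac12$. By homogeneity in $(z,t)$ we get $f\ge0$, and so $\min_Cf=0$.

Write $\varepsilon=\delta^4/4$ with $\delta\le\frac18$, and fix $t=\delta$. Take a certificate (2) with $N=N(f,\varepsilon)$ monomials.

*Factorization.* Let $X=[0,1]^2$ and $Y=[0,\frac14]\times[1,2]$. For $x=(u_i,v_i)_i\in X^s$ and $a=(A_i,b_i)_i\in Y^s$, let $F(a,x)$ be the value of $\delta^{-4}(f+\varepsilon)$ at the point $(A_iu_i/b_i,\,v_i/b_i)_i$.

Rescaling multiplies the vector of monomials by a diagonal matrix, and $1-\alpha^2u^2=(1-\alpha^2)+\alpha^2(1-u^2)$. Therefore

$$F(a,x)=\operatorname{tr}P(a)Q(x)$$

with continuous positive semidefinite matrices of order $O(N)$.

We normalize in the spirit of [8]. Restrict to the span of the ranges of the $P(a)$, and choose an element of maximal determinant in their convex hull. By a congruence, make it the identity. Its first order optimality condition gives $\operatorname{tr}P(a)=O(N)$. Also $\operatorname{tr}Q(x)\le\max F=O(\delta^{-4})$. The same bounds hold for the Frobenius norms $\|\cdot\|_F$.

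*Averaging.* For a function $\phi$ on $X$, extended by zero, define

$$\mathcal R\phi(A,y)=\int_0^1\phi(u,Au+y)\,du,\qquad\mathcal T_\pm\phi(A,b)=\mathcal R\phi\big(A,b(\tfrac14\pm\delta)\big).$$

For $(A,b)\in Y$, the segment of integration lies in $X$, and the rescaled $z_i$ equals $\pm\delta$ on it. For $\omega\in\{\pm1\}^s$, let $\mathcal T_\omega$ apply $\mathcal T_{\omega_i}$ in the $i$th pair of variables. Then

$$\operatorname{tr}P(a)\,\mathcal T_\omega Q(a)=\Big(\sum_i\omega_i\Big)^2-\frac14. \tag{15}$$

As operators from $L^2(X)$ to $L^2(Y)$,

$$\|\mathcal T_\pm\|=O(1),\qquad\|\mathcal T_+-\mathcal T_-\|=O(\delta^{1/2}). \tag{16}$$

The first bound follows from the Cauchy–Schwarz inequality. For the second, let $\|\phi\|_2=1$. The Fourier transform of $\mathcal R\phi$ in $y$ is $\int e^{i\xi Au}\hat\phi(u,\xi)\,du$. Plancherel's theorem in $A$ gives

$$\iint|\xi|\,|\widehat{\mathcal R\phi}(A,\xi)|^2\,dA\,d\xi=O(1).$$

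So the part of $\mathcal R\phi$ with $|\xi|>1/\delta$ has norm $O(\delta^{1/2})$. The $y$-derivative of the other part has norm $O(\delta^{-1/2})$. Integrate this derivative along $y=b(\frac14+\tau)$, $|\tau|\le\delta$, and use Minkowski's inequality to obtain (16).

*Square roots.* Positive semidefinite matrices $G_\pm$ satisfy the known inequality [1]

$$\|(G_+^{1/2}-G_-^{1/2})^2\|_F\le\|G_+-G_-\|_F. \tag{17}$$

Indeed, take an eigenbasis of $G_+^{1/2}-G_-^{1/2}$, with eigenvalues $\lambda_j$. The diagonal entries of $G_+-G_-$ are $\lambda_j(G_+^{1/2}+G_-^{1/2})_{jj}$, which have absolute value at least $\lambda_j^2$.

Start with $G^0=Q$. Given $G^{i-1}$, let $G_\pm$ be its images under $\mathcal T_\pm$ in the $i$th pair of variables, and set

$$R_0=\frac{G_+^{1/2}+G_-^{1/2}}2,\qquad R_1=\frac{G_+^{1/2}-G_-^{1/2}}{2\delta^{1/4}},\qquad G^i=\begin{pmatrix}R_0\\R_1\end{pmatrix}\begin{pmatrix}R_0\\R_1\end{pmatrix}^{T}.$$

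We have $R_0^2\preceq(G_++G_-)/2$. Together with (17), this gives

$$\|G^i\|_F=\|R_0^2+R_1^2\|_F\le\tfrac12\|G_++G_-\|_F+\tfrac14\delta^{-1/2}\|G_+-G_-\|_F .$$

By (16), each step increases the $L^2$ norm by at most a constant factor. Hence $\|G^s(a)\|_F=O(\delta^{-4})$ for some $a\in Y^s$.

Moreover, $G_\pm=(\mathrm{Id},\pm\delta^{1/4}\mathrm{Id})\,G^i\,(\mathrm{Id},\pm\delta^{1/4}\mathrm{Id})^T$. This relation is linear, so the later averages preserve it. Index the blocks of $G^s(a)$ by subsets $I,I'\subset\{1,\dots,s\}$. The matrix with entries $\operatorname{tr}P(a)G^s_{II'}(a)$ is positive semidefinite, so it is the Gram matrix of some vectors $h_I$. Now (15) becomes

$$\Big(\sum_i\omega_i\Big)^2-\frac14=\Big\|\sum_I\delta^{|I|/4}h_I\prod_{i\in I}\omega_i\Big\|^2,\qquad\|h_I\|^2=O(N\delta^{-4}). \tag{18}$$

*Conclusion.* By Grigoriev [10] and Laurent [16], for odd $s\ge3$ there is a linear functional $L$ on the functions on $\{\pm1\}^s$ such that $L(1)=1$, $L((\sum\omega_i)^2)=0$, and $L(h^2)\ge0$ whenever $\deg h\le(s-1)/2$. So the left side of (18) has positive distance, depending only on $s$, from all sums of such squares.

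The terms with $|I|\ge(s+1)/2$ in (18) must therefore have total norm $\Omega(1)$. This means $N\delta^{(s+1)/4-4}=\Omega(1)$, that is, $N=\Omega(\varepsilon^{1-(s+1)/16})$. Since $s+1\ge(n-2)/2$, part (c) follows. ∎

## 7 Concluding discussions

For box constraint POPs in a fixed number $n\ge4$ of variables, the results describe what the freedom of support introduced in [12] can achieve in the worst case.

- In degrees two and three, the least number of monomials lies between constant multiples of $\log(1/\varepsilon)$ and $\log^{4n}(1/\varepsilon)$.
- From degree four on, it is $\varepsilon^{-\Theta(n)}$. Here the upper bound comes from [5], and no choice of supports improves its exponent by more than a constant factor.

For each individual objective, the supports $E_q^n$ match the best possible ones up to the polynomial relation (5).

The statements are asymptotic. Their constants depend on $n$ and have not been optimized, and no numerical experiments are reported. Three questions remain: the optimal power of $\log(1/\varepsilon)$ in degrees two and three; whether the bound on $\varphi_j$ can be removed from Theorem 3.2 when $m\ge1$; and when lacunary supports can be combined with correlative sparsity to replace the exponent $4n$ by one that depends only on the clique size.
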